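# Sharp Limits on the Benefit of Tail Task Risk Minimization in Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail task risk minimization trains a meta learner on its hardest tasks in order to improve on ordinary average-risk training. This work determines how large the improvement can be when the meta learner is expressive. Let $K$ be the number of shots and $L=\log\frac1{1-\alpha}$. For every task distribution with noisy labels, the average-risk minimizer is within $O((1+L)/\sqrt K)$ of the optimal $\mathrm{CVaR}_\alpha$, at every $K$ and all $\alpha$ at once. Under log loss and noise level $\eta$, the worst-case gap is asymptotic to $L\sqrt{(1-\eta)/(2\pi\eta K)}$ as $K,L\to\infty$. For regular noise and effective dimension $D$, it has exact order $\min\{K,\,D+L,\,L\sqrt D\}/K$. When the learning curve decays regularly and more slowly than $1/K$, average-risk training is asymptotically tail-optimal, including the leading constant. These results come from a merging theorem for Bayesian predictors that holds at each fixed sample size, uniformly over priors.

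## 1 Introduction

A meta learner that adapts well on average may still fail on a minority of tasks. Tail task risk minimization addresses this by optimizing the conditional value-at-risk (CVaR) of the adaptation risk [2]. Lv, Wang, Liang and Xie [1] describe the method as a Stackelberg game, in which a leader selects hard tasks and a follower trains on them. They study its equilibrium, convergence and generalization, with large models as the motivating application. In their large-model experiment, the method nearly doubles training time and memory.

**Existing limitations.** These analyses concern how to reach the tail-optimal learner. They do not say how much better it is than the learner produced by ordinary training. For an expressive model, ordinary training targets the Bayes predictor under the task distribution $p$. The question is therefore how much this predictor loses on a reweighted distribution $q$.

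The classical bound says that these losses, summed over all shot numbers, are at most $\mathrm{KL}(q\|p)$. This gives no decay at a prescribed $K$. Nor does it control the tail risk on average over $K$, because the hardest tasks change with $K$. Recent guarantees at fixed $K$ cover particular function classes and hold up to constant factors [10].

**Primary contributions.**

1. We prove that label noise forces the loss at every $K$ to be $O\big((1+\mathrm{KL}(q\|p))/\sqrt K\big)$, with no assumption on dimension, smoothness or learnability. We identify the sharp leading constant (Theorems 4.1 and 4.2).
2. We determine the largest possible benefit of tail training, up to constants, jointly in the shot number, tail level and effective dimension (Theorem 4.3).
3. We show that in nonparametric problems the tail risk of ordinary training, divided by the optimal tail risk, tends to one (Theorem 4.4).

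## 2 Literature Review

### 2.1 Robust Meta Learning

Worst-case task risk was studied in [3], tail task risk in [1, 2], and predictive selection of hard tasks in [4]. Optimization and generalization bounds for CVaR appear in [5, 6]. Compromises between Bayes and minimax rules go back to Hodges and Lehmann [7].

Expressive meta learners trained on average risk approximate Bayes predictors [8, 9]. The closest robustness result is by Ma, Wang and Samworth [10]. For Besov and multi-index priors, they prove that pretrained Transformers attain optimal rates under $\chi^2$-bounded task shifts. Our bounds apply to arbitrary priors and control the difference from the optimal risk, which gives optimal constants for the tail. They do not imply the faster rates that [10] obtains on the easy components of a mixture.

### 2.2 Merging of Opinions & Sample Amplification

Blackwell and Dubins [11] proved asymptotic merging of predictions. Solomonoff's bound [12] and the converses in [13, 14] rest on cumulative loss. Posterior merging rates are known for specific nonparametric priors [15]. We are not aware of an earlier vanishing bound at a fixed sample size that is uniform over priors.

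Our main tool is to hide a synthetic example among real ones. This device is from the work of Axelrod et al. on sample amplification [16, 17]. We use it to bound how much a single label reveals about which prior is in force. A related restriction on the sharpness of phase transitions is due to Chayes et al. [18].

Lemma B.4 adapts arguments of Haussler and Opper [19] and Zhang [20]. The lower bounds use polynomial secret sharing [21], soft covering [22], and an all-or-nothing transition of the kind studied in [23]. The averaging argument in Theorem 4.5 is similar in spirit to [24].

## 3 Preliminaries

**General notations.** All spaces are standard Borel and logarithms are natural. A task $\tau\sim p$ is a law of examples $(X,Y)$, with label kernel $\tau(\cdot|x)$. For $\alpha\in(0,1)$, put

$$\rho=1-\alpha,\qquad L=\log(1/\rho),\qquad n=K+1 .$$

Given $\tau$, the examples $Z_i=(X_i,Y_i)$ are i.i.d., and $Z=(Z_1,\dots,Z_n)$. We write $P$ and $Q$ for the joint laws of $(\tau,Z)$ under the priors $p$ and $q$. Subscripts denote marginals.

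A $K$-shot meta learner $A$ is any measurable map from the prompt $H=(Z_1,\dots,Z_K,X_n)$ to a prediction of $Y_n$. Its task risk is

$$\ell_K(\tau;A)=\mathbb E_\tau\,\mathrm{KL}\big(\tau(\cdot|X_n)\,\|\,A(H)\big)\quad\text{or}\quad \mathbb E_\tau|A(H)-f_\tau(X_n)|^2,$$

for log loss and squared loss respectively, where $f_\tau(x)=\mathbb E_\tau[Y|X=x]$. Log loss is the default. Put $\mathcal F_K(q,A)=\mathbb E_q\,\ell_K(\tau;A)$.

These are excess risks. Our additive bounds also hold for raw losses whenever the oracle loss is integrable. That loss cancels in the upper bounds and is constant across tasks in the lower bounds.

### 3.1 Risk Minimization Principles

**Average risk.** The minimizer of $\mathcal F_K(q,\cdot)$ is the Bayes learner $A_q$, which outputs the posterior predictive law or its mean. The learning curve $e_K=\mathcal F_K(p,A_p)$ is nonincreasing, and we assume it is finite. The regret of ordinary training on $q$ is $\mathcal F_K(q,A_p)-\mathcal F_K(q,A_q)$, which equals

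$$\mathrm{Reg}_K(q\|p)=\mathbb E_Q\,\mathrm{KL}\big(A_q(H)\|A_p(H)\big)\quad\text{or}\quad\mathbb E_Q|A_q(H)-A_p(H)|^2 .$$

**Tail risk.** Let $\mathcal Q_\alpha=\{q:dq/dp\le1/\rho\}$, the convex form of the uncertainty set in [1]. The tail risk and the value of the game are

$$\mathrm{CVaR}_\alpha(A)=\max_{q\in\mathcal Q_\alpha}\mathcal F_K(q,A),\qquad V_K=\sup_{q\in\mathcal Q_\alpha}\inf_A\mathcal F_K(q,A).$$

**Definition 1 (Gain).** The gain of tail task risk minimization is

$$G_K=\mathrm{CVaR}_\alpha(A_p)-\inf_A\mathrm{CVaR}_\alpha(A).$$

### 3.2 Noise Models & Examples

**Assumption 1 (Noisy labels).** *There are $\eta\in(0,1)$ and a kernel $\nu$ such that $\tau(\cdot|x)\ge\eta\,\nu(\cdot|x)$ for all $\tau$ and $x$.*

This covers randomly corrupted labels, missing labels, and Gaussian noise around uniformly bounded regression functions. The input law may depend on the task.

**Assumption 2 (Regular noise).** *All tasks share one input law, and $\tau(\cdot|x)=\pi_{f_\tau(x)}$. Here $\pi_\mu$ is a positive density with mean $\mu$, and $\mu$ ranges over a bounded convex subset of a Euclidean space with more than one point. For some function $h\ge1$,*

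$$\left|\frac{\pi_\mu(y)}{\pi_{\mu'}(y)}-1\right|\le h(y)\,|\mu-\mu'|,\qquad \sup_\mu\int\big(h^3+|y|^2\big)\pi_\mu<\infty .$$

Examples are Gaussian or Laplace regression with bounded means, and classification with class probabilities bounded below. Under Assumption 2, the constants $c,C>0$ depend only on the family $(\pi_\mu)$.

## 4 Theoretical Investigations

This section states the results. All proofs are in Appendix B.

### 4.1 Solution Concept & Properties

Put $\varepsilon_K=\sup_{q\in\mathcal Q_\alpha}\mathrm{Reg}_K(q\|p)$.

**Proposition 1 (Approximate Equilibrium).** *Let $\hat q$ maximize $\mathcal F_K(\cdot,A_p)$ over $\mathcal Q_\alpha$. For all $q\in\mathcal Q_\alpha$ and all $A$,*

$$\mathcal F_K(q,A_p)\le\mathcal F_K(\hat q,A_p)\le\mathcal F_K(\hat q,A)+\varepsilon_K .$$

*Consequently $V_K\le\inf_A\mathrm{CVaR}_\alpha(A)\le\mathrm{CVaR}_\alpha(A_p)\le V_K+\varepsilon_K$, and $G_K\le\varepsilon_K$.*

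Thus the ordinary learner and its own tail form a global Stackelberg equilibrium in the sense of [1], up to $\varepsilon_K$. The remaining question is: ***how large can this error be?***

### 4.2 Merging Rate & Worst-Case Gain

Define

$$s=\sqrt{\frac{1-\eta}{\eta(K+1)}},\qquad m=(1-\eta)\max_j\ \mathbb P\big(\mathrm{Bin}(K,\eta)=j\big).$$

Then $m\le s/2$, and $m\sim s/\sqrt{2\pi}$ as $K\to\infty$.

**Theorem 4.1 (Merging at a Fixed Sample Size).** *Under Assumption 1, for every $K\ge0$ and all priors with $\kappa=\mathrm{KL}(q\|p)<\infty$,*

$$\mathrm{Reg}_K(q\|p)\le m\kappa+s\big(3+\sqrt{2\kappa}\big)+\tfrac13s^2\kappa .$$

*In particular, $\mathrm{Reg}_K(q\|p)\le2s(2+\kappa)$ when $s\le1$.*

If $\mathbb E_\tau[|Y|^2\mid X]\le v$ for all tasks, the squared-loss regret is at most $4v$ times this bound. For a loss with values in $[0,1]$, such as classification error, Pinsker's inequality gives regret at most $\sqrt{2\,\mathrm{Reg}_K}$.

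**Theorem 4.2 (Sharp Worst-Case Gain).** *For every $K$, $\alpha$ and $\eta$, the supremum over task distributions satisfying Assumption 1 obeys*

$$mL\ \le\ \sup_pG_K\ \le\ mL+s\big(3+\sqrt{2L}\big)+\tfrac13s^2L .$$

*Hence, for fixed $\eta$, as $K$ and $L$ tend to infinity in any manner,*

$$\sup_pG_K\ \sim\ \log\frac1{1-\alpha}\cdot\sqrt{\frac{1-\eta}{2\pi\eta K}} .$$

*Without a noise assumption, $\sup_pG_K=L$ for every $K$.*

The learner $A_p$ does not depend on $\alpha$, so it meets the upper bound at all tail levels simultaneously. It also nearly dominates every competitor, task by task.

**Corollary 1.** *Under Assumption 1 with $s\le1$, for every learner $A$ and every $t>0$,*

$$p\big\{\tau:\ \ell_K(\tau;A)\le\ell_K(\tau;A_p)-t\big\}\le\exp\Big(2-\frac t{2s}\Big).$$

The idea behind Theorem 4.1 is as follows. The regret equals the evidence for $q$ against $p$ that the query label adds to the prompt. Give the query a synthetic label and insert it at a random position in the support set. The number of noisy labels already fluctuates by order $\sqrt K$, so the result is hard to distinguish from $K+1$ real examples. Little evidence can therefore depend on the real query label.

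### 4.3 Effective Dimension & Asymptotic Optimality

When tasks are learnable, the risks themselves decrease with $K$. This raises a second question: ***is the gain small relative to the tail risk?***

Define the effective dimension by $D_K=\sum_{k=0}^KV_k$, computed under log loss. For example, $V_k\asymp\min\{1,d/k\}$ gives $D_K\asymp d\log(eK/d)$ for $K\ge d$. Under Assumption 2 we always have $D_K\le Cn$.

**Theorem 4.3 (Exact Order of the Gain).** *Fix any noise family as in Assumption 2, and use log loss or squared loss. For all $\alpha\ge1/2$ and $1\le D\le K$,*

$$c\,\frac{\min\{K,\ D+L,\ L\sqrt D\}}K\ \le\ \sup_{p:\,D_K\le D}G_K\ \le\ C\,\frac{\min\{K,\ D+L,\ L\sqrt D\}}K .$$

*The supremum includes the choice of input space and input law. The upper bound also holds for $\varepsilon_K$.*

The natural scale for comparison is $D/K$, the game value averaged over shot numbers. If $L\ll\sqrt D$, the gain is a vanishing fraction of this scale. It can be a constant fraction once $L\gtrsim\sqrt D$. Thus a gain on this scale requires a tail mass as small as $e^{-c\sqrt D}$.

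For a fixed task distribution, the ordinary learning curve alone certifies that the gain is negligible.

**Theorem 4.4 (Asymptotic Tail Optimality).** *Under Assumption 2, for either loss and $K\ge1$ with $e_K>0$,*

$$1\le\frac{\mathrm{CVaR}_\alpha(A_p)}{\inf_A\mathrm{CVaR}_\alpha(A)}\le1+\frac{C(1+L)}{e_K}\sqrt{\frac{e_{\lfloor K/2\rfloor}}{\rho K}} .$$

*If $Ke_K\to\infty$ and $e_{\lfloor K/2\rfloor}=O(e_K)$, the ratio tends to one for every $\alpha$.*

For a learning curve $e_K\asymp K^{-b}$ with $0<b<1$, the ratio is $1+O(K^{-(1-b)/2})$.

### 4.4 Noiseless Tasks & Episode-Level Tails

Implementations rank sampled episodes, so their tail also reflects unlucky support sets. Let $G_K^{\rm ep}$ be the gain when CVaR is taken over the pair (task, support set), with the loss still averaged over the query.

**Theorem 4.5.** *For every task distribution, noisy or not, and every integer $N\ge1$,*

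$$\frac1N\sum_{K<N}\max\{G_K,G^{\rm ep}_K\}\le2\sqrt{\frac{(1+L)e_0}{\rho N}}+\frac{e_0}{\rho N}.$$

*Under Assumption 2, for every $K\ge1$, we have $G_K^{\rm ep}\le C\sqrt{(1+L)/\rho}\;K^{-1/4}$.*

We do not claim that these two bounds are sharp.

### 4.5 Practical Implications

A trained network only approximates $A_p$. Let $\Delta=\mathcal F_K(p,A)-e_K$ be its total approximation, optimization and generalization error in average risk.

**Corollary 2 (Trained Models).** *Under squared loss,*

$$\mathrm{CVaR}_\alpha(A)\le V_K+\big(\sqrt{\Delta/\rho}+\sqrt{\varepsilon_K}\big)^2 .$$

*If some learner improves on $\mathrm{CVaR}_\alpha(A)$ by $t\ge4\varepsilon_K$, then $\Delta\ge\rho t/4$.*

A tail improvement of this size therefore shows that the baseline could also have been improved on average.

**Remark 1.** Suppose task screening produces a training distribution $p'\ge\gamma p$, for instance by keeping a fraction $\gamma$ of unscreened tasks. Then $\mathrm{KL}(q\|p')\le L+\log(1/\gamma)$ for $q\in\mathcal Q_\alpha$. Under Assumption 1 with $s\le1$, Theorem 4.1 gives $\mathrm{CVaR}_\alpha(A_{p'})\le V_K+2s(2+L+\log(1/\gamma))$. This holds whichever quantile estimator defines $p'$.

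## 5 Conclusion

For expressive meta learners with noisy labels, we have determined the largest possible benefit of tail task risk minimization. It decays as $K^{-1/2}$ uniformly over task distributions, and it is of lower order than the tail risk in nonparametric problems.

The bounds leave room for substantial gains with very few shots, extremely rare tails, or restricted models such as small MAML networks. They do not cover adaptively collected examples, as in meta reinforcement learning. The sharp rates for classification error and for episode-level tails remain open.

## A Quick Guide to This Work

| Result | Task distributions | Guarantee at a given $K$ |
|---|---|---|
| Chain rule [12] | Arbitrary | Regret at most $\mathrm{KL}(q\Vert p)$, with no decay |
| Ma et al. [10] | Besov and multi-index | Optimal rate under shift |
| Theorems 4.1 and 4.2 | Arbitrary, noisy labels | Order $K^{-1/2}$, with sharp leading constant |
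| Theorem 4.3 | Regular noise | Exact order of the gain in $K$, $D$ and $\alpha$ |
| Theorem 4.4 | Regular noise, nonparametric | Tail risk ratio tends to one |

## B Expressions, Theorems & Proofs

### B.1 Basic Tools

We use the Donsker–Varadhan inequality

$$\mathbb E_{R}\,\phi\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^\phi .\tag{1}$$

Let $\beta(a,b)=-\log\int\sqrt{ab}$ for densities $a,b$. If both have second moment at most $v$, then Cauchy–Schwarz and Jensen's inequality give

$$\Big|\int y\,(a-b)\Big|^2\le4v\int(\sqrt a-\sqrt b)^2\le8v\,\beta(a,b)\le4v\,\mathrm{KL}(a\|b).\tag{2}$$

This transfers regret upper bounds from log loss to squared loss.

**Proof of Proposition 1.** The first inequality is the definition of $\hat q$. For the second, $\mathcal F_K(\hat q,A_p)=\inf_A\mathcal F_K(\hat q,A)+\mathrm{Reg}_K(\hat q\|p)$. The left side equals $\mathrm{CVaR}_\alpha(A_p)$, and the infimum is at most $V_K$. Weak duality gives $V_K\le\inf_A\mathrm{CVaR}_\alpha(A)$. ∎

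**Lemma B.1.** *Suppose $q\in\mathcal Q_\alpha$ and $\ell_K(\tau;A_q)$ does not depend on $\tau$. Then $V_K=\mathcal F_K(q,A_q)$ and $G_K\ge\mathrm{Reg}_K(q\|p)$.*

*Proof.* We have $\mathcal F_K(q,A_q)\le V_K\le\inf_A\mathrm{CVaR}_\alpha(A)\le\mathrm{CVaR}_\alpha(A_q)=\mathcal F_K(q,A_q)$. Also $\mathrm{CVaR}_\alpha(A_p)\ge\mathcal F_K(q,A_p)$. ∎

### B.2 The Amplification Inequality

Assume $\kappa=\mathrm{KL}(q\|p)<\infty$, and put

$$g=\frac{dq}{dp},\qquad\Lambda=\frac{dQ_Z}{dP_Z}=\mathbb E_P[g\mid Z],\qquad dR=\Lambda\,dP .$$

Thus $R$ is a law of $(\tau,Z)$, and $\mathrm{KL}(R\|P)=\mathrm{KL}(Q_Z\|P_Z)\le\kappa$. If $q\in\mathcal Q_\alpha$, both $Q$ and $R$ are at most $P/\rho$.

Let $(a_i)_{i\le n}$ be a probability vector. Let $\nu_i(\cdot|z_{<i},x_i)$ be label kernels that do not depend on $\tau$ and are absolutely continuous with respect to every $\tau(\cdot|x_i)$. Define

$$w_i=\frac{d\nu_i(\cdot|Z_{<i},X_i)}{d\tau(\cdot|X_i)}(Y_i),\qquad W=\sum_{i=1}^na_iw_i .$$

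Under each task, the $w_i-1$ are martingale differences. In particular $\mathbb E_\tau W=1$.

**Lemma B.2.** *If $W\in L^2(Q)$, then*

$$\mathrm{Reg}_K(q\|p)\le\mathbb E_q\big[\log_+g(\tau)\ \mathbb E_\tau(1-W)_+\big]+2\|W-1\|_{L^2(Q)}+\mathbb E_R[W-1].$$

*Proof.* By the chain rule,

$$\mathrm{Reg}_K(q\|p)=\mathbb E_Q\log\Lambda-\mathrm{KL}(Q_H\|P_H).\tag{3}$$

Apply the following random map to the prompt. Draw $i$ with probability $a_i$, draw $\tilde Y\sim\nu_i(\cdot|Z_{<i},X_n)$, and output

$$\big(Z_1,\dots,Z_{i-1},(X_n,\tilde Y),Z_i,\dots,Z_K\big).$$

The map does not use $\tau$. Under task $\tau$, its output has density $W$ with respect to $\tau^{\otimes n}$. Data processing, followed by (1) with $\phi=\log\Lambda$, gives

$$\mathrm{KL}(Q_H\|P_H)\ge\mathbb E_Q[W\log\Lambda]-\log\mathbb E_P[W\Lambda].$$

Combining this with (3) and $\log x\le x-1$,

$$\mathrm{Reg}_K(q\|p)\le\mathbb E_Q[(1-W)\log\Lambda]+\mathbb E_R[W-1].\tag{4}$$

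Let $U$ be the distance from $\log\Lambda$ to the interval $[0,\log_+g(\tau)]$. For $t>0$,

$$Q(U>t)\le\mathbb E_P[\Lambda;\ \Lambda<e^{-t}]+\mathbb E_P[g;\ g<e^{-t}\Lambda]\le2e^{-t}.$$

Hence $\mathbb E_QU^2\le4$. This also shows that $W\log\Lambda$ is $Q$-integrable, as required above. Finally,

$$(1-W)\log\Lambda\le(1-W)_+\log_+g+|1-W|\,U .$$

Insert this in (4) and apply Cauchy–Schwarz. ∎

Since $\mathbb E_\tau(1-W)_+=\frac12\mathbb E_\tau|1-W|$, for $q\in\mathcal Q_\alpha$ the lemma gives

$$\mathrm{Reg}_K(q\|p)\le(2+L/2)\,\|W-1\|_{L^2(Q)}+\mathbb E_R[W-1].\tag{5}$$

### B.3 Proofs of Theorem 4.1 and Corollary 1

Take $\nu_i=\nu(\cdot|x_i)$ and $a_i=1/n$. Given $\tau$, the $w_i$ are independent, lie in $[0,1/\eta]$, and have mean one. Therefore $W$ is dominated in convex order by $B_n/(\eta n)$, where $B_k\sim\mathrm{Bin}(k,\eta)$. It follows that

$$\mathbb E_\tau(W-1)^2\le s^2,\qquad\mathbb E_\tau(1-W)_+\le\mathbb E\Big(1-\frac{B_n}{\eta n}\Big)_+ .$$

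The size-biased law of $B_n$ is that of $1+B_K$. So the last expectation equals

$$\max_j\big[\mathbb P(B_n\le j)-\mathbb P(B_K\le j-1)\big]=(1-\eta)\max_j\mathbb P(B_K=j)=m .$$

It is half a mean absolute deviation, so $m\le s/2$.

Each summand $(w_i-1)/n$ is at most $s^2$. Bernstein's moment bound gives

$$\log\mathbb E_Pe^{t(W-1)}\le\frac{t^2s^2}{2(1-ts^2/3)},\qquad0<t<3/s^2 .$$

Applying (1) and optimizing over $t$ yields $\mathbb E_R[W-1]\le s\sqrt{2\kappa}+s^2\kappa/3$.

Since $-x\log x\le1/e$, we have $\mathbb E_q\log_+g\le\kappa+1/e$. Lemma B.2 now gives

$$\mathrm{Reg}_K(q\|p)\le m(\kappa+1/e)+2s+s\sqrt{2\kappa}+s^2\kappa/3 ,$$

which implies the first claim. The second follows from $\sqrt{2\kappa}\le1+\kappa/2$.

For Corollary 1, suppose the set has mass $\rho'>0$, and let $q$ be $p$ conditioned on it. Then $t\le\mathrm{Reg}_K(q\|p)\le2s(2+\log(1/\rho'))$. ∎

### B.4 Proof of Theorem 4.2

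The upper bound follows from Proposition 1 and Theorem 4.1, since $\kappa\le L$ on $\mathcal Q_\alpha$.

For the lower bound, fix $r\in\{0,\dots,K\}$ and a prime $N>n$. Tasks are the polynomials $f$ of degree at most $r$ over $\mathbb F_N$. Inputs are uniform. The label is $f(X)$ with probability $1-\eta$ and an erasure symbol otherwise, so Assumption 1 holds.

Let $q$ be uniform on all tasks. Let $p_0$ be uniform on those whose coefficient of $x^r$ is zero, and put $p=\rho q+(1-\rho)p_0$. Then $q\in\mathcal Q_\alpha$. The prior $q$ is invariant under adding a fixed polynomial of degree at most $r$, so $A_q$ has the same risk on every task. Lemma B.1 applies.

Consider prompts with $n$ distinct inputs and exactly $r$ unerased support labels. Their probability tends to $\mathbb P(B_K=K-r)$ as $N\to\infty$. The $r$ labels are uniform under both $q$ and $p_0$, so the posterior weight of the component $q$ remains $\rho$.

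The value $f(X_n)$ is conditionally uniform under $q$ and determined under $p_0$. On these prompts,

$$\mathrm{KL}(A_q\|A_p)=(1-\eta)\Big[\Big(1-\frac1N\Big)L-\frac1N\log\big(\rho+(1-\rho)N\big)\Big]\longrightarrow(1-\eta)L .$$

Other prompts contribute nonnegative amounts. Maximizing over $r$ gives $\sup_pG_K\ge mL$. The asymptotic formula follows from the local limit theorem for the binomial law.

With $\eta=0$ and $r=K$, the same construction gives $\sup_pG_K\ge L$. The reverse inequality follows from (3). ∎

### B.5 Proof of Theorem 4.3: Upper Bound

By (2), it suffices to treat log loss. Assumption 2 gives $\chi^2(\pi_\mu\|\pi_{\mu'})\le C|\mu-\mu'|^2$. Integrating this and the first inequality of (2) over the common input law,

$$\mathrm{KL}(\tau\|\tau')\le\chi^2(\tau\|\tau')\le C\,\mathbb E|f_\tau(X)-f_{\tau'}(X)|^2\le C\beta(\tau,\tau').\tag{6}$$

All these quantities are uniformly bounded.

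For $k\le n$, let $\tau^k$ be the density of $k$ examples. For a prior $p'$, define

$$\iota_k^{p'}(\tau,z)=\log\frac{\tau^k(z)}{\int\tau'^k(z)\,p'(d\tau')} .$$

Inputs carry no information about the task. So for $q\in\mathcal Q_\alpha$, the chain rule gives

$$\mathbb E_Q\,\iota_k^q=\sum_{j<k}\mathcal F_j(q,A_q)\le D.\tag{7}$$

**Lemma B.3.** *Let $q',p'$ be priors with $dq'/dp'$ bounded. Draw $\tau\sim q'$, then $z\sim\tau^k$, then $\tau'$ from the $p'$-posterior given $z$. If $\psi$ is bounded and $\iint e^{\psi-k\beta}\,dq'\,dp'=1$, then*

$$\mathbb E\,\psi(\tau,\tau')\le\tfrac12\,\mathbb E\big[\iota_k^{p'}(\tau,z)+\iota_k^{p'}(\tau',z)\big].$$

*Proof.* The function $\sqrt{\tau^k\tau'^k}\,e^\psi$ is a probability density with respect to $q'(d\tau)\,p'(d\tau')\,dz$. The relative entropy of the law of $(\tau,z,\tau')$ from this density equals the right side minus the left side. ∎

**Lemma B.4.** *For $k\le n$ and every law $R'\le P/\rho$, we have $\mathbb E_{R'}\,\iota_k^p\le C(D+L)$.*

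*Proof.* Put $r_p(\tau)=-\log\int e^{-k\beta(\tau,\tau')}p(d\tau')$. Fix $\tau$, and let $\gamma(d\tau')\propto e^{-k\beta(\tau,\tau')}p(d\tau')$. Then

$$r_p(\tau)=\mathrm{KL}(\gamma\|p)+k\,\mathbb E_\gamma\beta(\tau,\tau').$$

Two applications of Jensen's inequality give

$$e^{\iota_k^p}\le e^{\mathrm{KL}(\gamma\|p)}\prod_{i\le k}\mathbb E_\gamma\frac{\tau(Z_i)}{\tau'(Z_i)} .$$

Taking expectations and using (6),

$$\mathbb E_\tau e^{\iota_k^p}\le e^{\mathrm{KL}(\gamma\|p)}\big(1+\mathbb E_\gamma\chi^2(\tau\|\tau')\big)^k\le e^{Cr_p(\tau)} .$$

Let $q'\in\mathcal Q_\alpha$ be the task marginal of $R'$. Inequality (1) with $\phi=\iota_k^p-Cr_p$ gives $\mathbb E_{R'}\iota_k^p\le L+C\,\mathbb E_{q'}r_p$.

Since $p\ge\rho q'$, we have $r_p\le r_{q'}+L$. Lemma B.3 with $p'=q'$ and $\psi=r_{q'}(\tau)$, together with (7), gives $\mathbb E_{q'}r_{q'}\le D$. ∎

Now fix $q\in\mathcal Q_\alpha$.

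**Step 1: the bounds $C$ and $C(D+L)/K$.** Apply Lemma B.3 with $q'=q$, $p'=p$, $k=K$ and $\psi=K\beta$. The laws of $(\tau,z)$ and $(\tau',z)$ both have density at most $1/\rho$ relative to the corresponding marginal of $P$. Lemma B.4 therefore gives $K\,\mathbb E\beta(\tau,\tau')\le C(D+L)$. By convexity of relative entropy and (6),

$$\mathrm{Reg}_K(q\|p)\le\mathcal F_K(q,A_p)\le\mathbb E\,\mathrm{KL}(\tau\|\tau')\le C\min\{1,(D+L)/K\}.\tag{8}$$

**Step 2: cumulative prediction error.** Let $\mu_i$ be the mean of the predictive law $P(\cdot|Z_{<i},X_i)$. Put

$$\delta_i=|\mu_i-f_\tau(X_i)|,\qquad\beta_i=\beta\big(\tau(\cdot|X_i),P(\cdot|Z_{<i},X_i)\big).$$

The variable

$$\exp\Big(\sum_i\beta_i-\tfrac12\iota_n^p\Big)=\prod_ie^{\beta_i}\sqrt{\frac{P(Y_i|Z_{<i},X_i)}{\tau(Y_i|X_i)}}$$

has $P$-mean one. By (2), (1) and Lemma B.4, every $R'\le P/\rho$ satisfies

$$\mathbb E_{R'}\sum_i\delta_i^2\le C\,\mathbb E_{R'}\sum_i\beta_i\le C(D+L).\tag{9}$$

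**Step 3: second moments.** Take $\nu_i=\pi_{\mu_i}$ and $a_i=1/n$, and write $d_i=w_i-1$. Then $|d_i|\le h(Y_i)\delta_i$. Orthogonality of martingale differences and (9) give

$$\|W-1\|_{L^2(Q)}\le C\sqrt{D+L}\,/\,n.\tag{10}$$

We also need second moments under $R$. Let $\Lambda_{-i}$ be the likelihood ratio of all observations except $Y_i$. The quotient $\Lambda/\Lambda_{-i}$ is a ratio of two mixtures of the $\pi_\mu$, evaluated at $Y_i$. It therefore lies between $1/(Ch(Y_i))$ and $Ch(Y_i)$.

Under $P$, given the task and all other observations, $Y_i\sim\pi_{f_\tau(X_i)}$. Neither $\Lambda_{-i}$ nor $\delta_i$ depends on $Y_i$. The conditional mean of $h^3$ is at most $C$, and that of $1/h$ is at least $c$ by Jensen's inequality. Hence

$$\mathbb E_Rd_i^2\le C\,\mathbb E_P[\Lambda_{-i}\delta_i^2]\le C\,\mathbb E_P[\Lambda\delta_i^2]=C\,\mathbb E_R\delta_i^2 .$$

By (9), $\mathbb E_R\sum_id_i^2\le C(D+L)$.

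**Step 4: the mean under $R$.** We have $d_i\ge-1$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. So for $0<t\le1/2$,

$$\mathbb E_P\exp\Big(t\sum_id_i-t^2\sum_id_i^2\Big)\le\mathbb E_P\prod_i(1+td_i)=1 .$$

By (1) and Step 3, $n\,\mathbb E_R[W-1]\le L/t+Ct(D+L)$. Choose $t=\frac12\sqrt{L/(D+L)}$. With (5), (10) and $L\ge\log2$, this gives

$$\mathrm{Reg}_K(q\|p)\le CL\sqrt{D+L}\,/\,n .$$

If $L\le D$, this is at most $CL\sqrt D/K$. If $L>D$, the same bound follows from (8), because $D+L\le2L\sqrt D$. Together with (8) and Proposition 1, this proves the upper bound. ∎

### B.6 Proof of Theorem 4.3: Lower Bound

**Step 1: construction.** Fix two distinct members $\pi_+,\pi_-$ of the noise family, with means $\mu_\pm$. Let $\bar\pi$ be their average. Take an even integer $T$ and a parameter $u\in[0,n]$.

With probability $u/n$, the input is *informative* and uniform on $\{+,-\}^T$. Task $j\in\{1,\dots,T\}$ then draws its label from $\pi_{x_j}$. Otherwise the input is a special symbol, and every task uses $\pi_+$.

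Let $q$ be uniform on all tasks, and let $p_0,p_1$ be uniform on the first and second halves. Put $p=\rho q+(1-\rho)p_0$. By symmetry, $A_q$ has constant risk at every shot number. Lemma B.1 and the identity in (7) give

$$G_K\ge\mathrm{Reg}_K(q\|p),\qquad D_K=\mathbb E_Q\iota_n^q\le\log T .$$

Both predictive laws are mixtures of $\pi_+$ and $\pi_-$. If their weights differ by $\theta$, their relative entropy is at most

$$\theta^2\int\frac{(\pi_+-\pi_-)^2}{\min\{\pi_+,\pi_-\}}\le C\theta^2 .$$

Their means differ by $|\theta|\,|\mu_+-\mu_-|$. So the squared-loss regret is at least $c$ times the log-loss regret, and we treat only log loss.

**Step 2: regret as a derivative.** Let $\Phi(u)=\mathrm{KL}(Q_Z\|P_Z)$, and let $\varphi_k$ be the same divergence for $k$ informative examples. Then $\Phi(u)=\mathbb E\,\varphi_{\mathrm{Bin}(n,u/n)}$. Differentiating and using (3), with $B\sim\mathrm{Bin}(K,u/n)$,

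$$\mathrm{Reg}_K(q\|p)=\frac un\,\mathbb E[\varphi_{B+1}-\varphi_B]=\frac un\,\Phi'(u).$$

In particular, $\Phi$ is nondecreasing. Suppose $\Phi(u_1)\le0.06L$ and $\Phi(u_2)\ge0.16L$. By the mean value theorem, some $u\in[u_1,u_2]$ gives

$$\mathrm{Reg}_K(q\|p)\ge\frac{u_1}n\cdot\frac{L}{10(u_2-u_1)}.\tag{11}$$

To find $u_1$ and $u_2$, let $\bar P$ be the data law in which informative labels are drawn from $\bar\pi$, independently of the signs. Let $P_0,P_1$ be the data laws under $p_0,p_1$. Put

$$\omega_j=\sum_{i\ \mathrm{informative}}\log\frac{\pi_{X_{ij}}(Y_i)}{\bar\pi(Y_i)},\qquad\Xi_b=\frac{dP_b}{d\bar P}=\frac2T\sum_{j\in\mathrm{supp}\,p_b}e^{\omega_j}.$$

Under task $j$, the variable $\omega_j$ has mean $uJ$ and variance at most $Cu$. Here $J>0$ depends only on $\pi_\pm$. Write $d=\log T$, and let $C_0$ be a sufficiently large constant.

**Step 3: the upper endpoint.** Put $a=d+L+10$ and $u_2=(a+C_0\sqrt a)/J$. Assume for now that $u_2\le n$. Let $E=\{\Xi_0\le\rho\,\Xi_1/100\}$, so that $P_0(E)\le\rho/100$.

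Fix a task $j$ in the second half. By Chebyshev's inequality, $\omega_j\ge a$ with probability at least $0.99$. The signs in the first half are independent of the labels, so $\mathbb E\,\Xi_0=1$. Hence $\Xi_0\le100$ with probability at least $0.99$. These two events imply $E$, so $P_1(E)\ge0.98$.

Thus $Q_Z(E)\ge0.49$ and $P_Z(E)\le0.51\rho$. Inequality (1) with $\phi=L\mathbf 1_E$ gives

$$\Phi(u_2)\ge0.49L-\log\big(1+0.51(1-e^{-L})\big)\ge0.16L .$$

The last step holds for $L\ge\log2$. Indeed, the logarithm is concave in $L$, vanishes at zero, and is below $0.33L$ at $L=\log2$.

**Step 4: the lower endpoint for two tasks.** If $T=2$, convexity gives $\Phi(u)\le\mathrm{KL}(P_1\|P_0)\le Cu$. We may take $u_1=cL$, while $u_2\le CL$. Then (11) gives

$$G_K\ge cL/K.\tag{12}$$

**Step 5: the lower endpoint for many tasks.** Suppose $d\ge4C_0^2$, and put $u_1=(d-C_0\sqrt d)/J\ge d/(2J)$. By Chebyshev's inequality, $\omega_j>d-10$ has probability at most $0.01$ under task $j$.

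Let $\Xi_b'$ be $\Xi_b$ with the terms satisfying $\omega_j>d-10$ removed. Under $\bar P$, condition on the labels and on which inputs are informative. The terms are then i.i.d. The conditional mean of $\Xi_b'$ is at most one and has expectation at least $0.99$. The conditional variance is at most $2e^{d-10}/T=2e^{-10}$. Hence

$$\mathrm{TV}(P_b,\bar P)=\mathbb E_{\bar P}(1-\Xi_b)_+\le0.01+\sqrt{2e^{-10}}\le0.02 .$$

It follows that $\mathrm{TV}(Q_Z,P_0)=\frac12\mathrm{TV}(P_1,P_0)\le0.02$. By convexity, $-\log(\rho+(1-\rho)z)\le L(1-z)_+$ for $z\ge0$. Taking $z=dP_0/dQ_Z$ gives $\Phi(u_1)\le0.02L$.

Since $u_2-u_1\le C(\sqrt d+L)$, inequality (11) gives

$$G_K\ge\frac{c\,dL}{K(\sqrt d+L)}\ge\frac{c\min\{L\sqrt d,\ d\}}{K}.\tag{13}$$

**Step 6: choice of parameters.** There are constants $c_0\in(0,1]$ and $K_0\ge1/c_0$ such that $u_2\le n$ whenever $K\ge K_0$ and $d,L\le c_0K$.

For $K\ge K_0$, run the construction with $L'=\min\{L,c_0K\}$ in place of $L$. This only increases the weight of $q$ in $p$, so $q$ remains in $\mathcal Q_\alpha$. Bound (12) gives $cL'/K$, with $D_K\le\log2\le D$.

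If $c_0D\ge8C_0^2$, choose $T$ with $c_0D/2\le d\le c_0D$ and use (13) as well. Otherwise $D$ is bounded and (12) suffices. In both cases,

$$\sup_{p:\,D_K\le D}G_K\ge\frac cK\max\big\{L',\ \min\{L'\sqrt D,\,D\}\big\}\ge\frac cK\min\{K,\ D+L,\ L\sqrt D\}.$$

For each of the finitely many $K<K_0$, take $T=2$, $u=n$ and $p=(3/4,1/4)$. The posteriors under $p$ and $q$ differ, so the regret is positive and does not depend on $\alpha$. Decreasing $c$ completes the proof. ∎

### B.7 Proofs of Theorem 4.4 and Corollary 2

Take $\nu_i=\pi_{\mu_i}$ as in Section B.5. Let $(a_i)$ be uniform on the indices $i>\lfloor K/2\rfloor$, of which there are at least $n/2$. For these indices, $\mathbb E_Pd_i^2\le Ce_{\lfloor K/2\rfloor}$ under either loss, using (2) for log loss. Therefore

$$\mathbb E_P(W-1)^2\le Ce_{\lfloor K/2\rfloor}/n .$$

Both $Q$ and $R$ are at most $P/\rho$. By (5) and (2),

$$\varepsilon_K\le C(1+L)\sqrt{e_{\lfloor K/2\rfloor}/(\rho K)}.$$

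Theorem 4.4 follows from Proposition 1 and $V_K\ge e_K$.

For Corollary 2, note that $\Delta=\mathbb E_P|A-A_p|^2$. For $q\in\mathcal Q_\alpha$, the triangle inequality in $L^2(Q)$ gives

$$\mathcal F_K(q,A)-\mathcal F_K(q,A_q)=\mathbb E_Q|A-A_q|^2\le\big(\sqrt{\Delta/\rho}+\sqrt{\varepsilon_K}\big)^2 .$$

Now use $\mathcal F_K(q,A_q)\le V_K$ and maximize over $q$. No learner has tail risk below $V_K$. So an improvement by $t\ge4\varepsilon_K$ forces $\sqrt{\Delta/\rho}\ge\sqrt t/2$. ∎

### B.8 Proof of Theorem 4.5

Write $\ell(\tau,S;A)$ for the risk given the task and the support set $S$. Fix a learner $A$, an integer $j\ge1$, and a weight $\zeta(\tau,S)\in[0,1]$ with mean $\rho$.

Freeze the two predictors $A_p(S,\cdot)$ and $A(S,\cdot)$. Predict $j$ further labels sequentially by their Bayes mixture, with initial weights $1-\rho$ and $\rho$. Given $(\tau,S)$, the expected cumulative excess loss is at most

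$$\min\Big\{j\,\ell(\tau,S;A_p)+\log\tfrac1{1-\rho},\ \ j\,\ell(\tau,S;A)+L\Big\}.$$

Its overall expectation is at least $je_{K+j}$. Bound the minimum by the combination with weights $1-\zeta$ and $\zeta$, and use $(1-\rho)\log\frac1{1-\rho}\le\rho$. This gives

$$\frac1\rho\,\mathbb E\big[\zeta\,\big(\ell(\tau,S;A_p)-\ell(\tau,S;A)\big)\big]\le\frac{e_K-e_{K+j}}\rho+\frac{1+L}j.\tag{14}$$

Choose $\zeta$ to be the task-level or episode-level tail weight of $A_p$. This shows that the right side of (14) bounds both $G_K$ and $G_K^{\rm ep}$.

For the first claim, use $\sum_K(e_K-e_{K+j})\le je_0$ and take $j=\lceil\sqrt{(1+L)\rho N/e_0}\rceil$. The case $e_0=0$ is trivial.

For the second claim, draw a synthetic input from the common input law and label it from a fixed $\pi_\mu$. Insert this example at a uniform position among $k$ real ones, and apply the $(k+1)$-shot Bayes learner. Under each task, the enlarged support set has density $W$ with $\mathbb E_\tau|W-1|\le C/\sqrt{k+1}$. Episode risks of Bayes learners are bounded by (6). Hence

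$$e_k\le e_{k+1}+C/\sqrt{k+1}.$$

The right side of (14) is then at most $Cj/(\rho\sqrt K)+(1+L)/j$. If $\rho\sqrt K\ge1$, take $j=\lceil((1+L)\rho\sqrt K)^{1/2}\rceil$. Otherwise the claim follows from boundedness of the risk. ∎
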